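# LOWER BOUNDS ON CONVERGENCE RATES FOR STOCHASTIC SHORTEST PATH GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the equilibrium cost of a stochastic shortest path game with compact control sets can be computed. We allow any deterministic or randomized method that takes minimax (greedy) steps and solves, at no charge, the one-player problems defined by the policies and best replies it has obtained. Using games with one nonterminal state, we show that (i) no such method guarantees any prescribed superlinear rate. For bilinear transition probabilities and convex control sets of large dimension $d$, we show that every such method (ii) needs on some game $\Omega\big(\frac{d^{1/3}}{\log d}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ minimax steps to reach accuracy $\epsilon\to0$, and (iii) has on some game order of convergence at most $1+O(d^{-1/3}\log d)$, for almost every small constant added to the costs. An analysis of a safeguarded Newton method shows that (i) is sharp and that (ii) is sharp apart from the power of $d$.

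**Key words.** stochastic games, stochastic shortest paths, policy iteration, Newton's method, oracle complexity

**AMS subject classifications.** 91A15, 90C39, 90C60

## 1. Introduction.

This paper concerns the speed at which stochastic shortest path games can be solved. In [14], Patek and Bertsekas prove that value iteration and policy iteration converge for these games. They work with arbitrary compact control sets, and they single out the subclass with convex Euclidean control sets and bilinear transition probabilities. The only rate they give is linear. We study how much faster a method built from the same operations can be in each of these two classes.

With one player, policy iteration is Newton's method, as analyzed by Puterman and Brumelle [16]. In [6], Bokanowski, Maroso, and Zidani show that it is superlinear for compact control sets. More is known when there is one nonterminal state and each stage terminates with probability at least $1/2$. The Bellman operator is then a concave function on the line, and an inequality of Radzik [17] implies that the error after $t$ steps is at most $(C/t)^t$, whatever the control set. Moreover, concave functions are twice differentiable almost everywhere, so convergence is quadratic for almost every constant added to the costs.

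With two players, policy iteration and Newton's method differ. The latter was proposed by Pollatschek and Avi-Itzhak [15], and van der Wal [18] showed that it can cycle. In [4], Badger, Huang, and Petrik give a safeguarded version for finite discounted games. They prove a linear rate and observe superlinear convergence in experiments.

Other researchers have sought lower bounds. Those of Goyal and Grand-Clément [9] and of Lee and Ryu [10] apply to methods whose iterates satisfy a span condition, which excludes policy evaluation. They also need the number of states to grow with the number of iterations.

In this paper, we allow policy evaluation for free and keep the game fixed as $t\to\infty$. We show that neither of the one-player guarantees above survives the addition of an opponent. Let $e_t$ be the error after $t$ minimax steps. For each method, in the sense of Section 2, we construct games with one nonterminal state on which the following bounds hold almost surely for all large $t$. Here $\delta_t\downarrow0$ is any prescribed sequence, and $\alpha=O(d^{-1/3}\log d)$ with $d$ large.

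| Class of games | Fixed costs | Almost every small shift of the costs |
|---|---|---|
| Compact control sets | $e_t\ge\delta_t^{\,t}$ | $e_t\ge t^{-5t}$ |
| Bilinear, dimension $d$ | $e_t\ge t^{-\alpha t}$ | $\log(1/e_t)\le C(1+\alpha)^t$ |

In the other direction, a safeguarded Newton method achieves $e_t^{1/t}\to0$ on every game of [14], with any number of states and with improper policies allowed. In dimension $d$ it achieves $e_t\le(C/t)^{2t/(d+1)}$. We do not determine the exact power of $d$.

The main step is a realization result. Apart from restrictions on size, every function with an $\alpha$-Hölder derivative is the minimax operator of a bilinear game of dimension $O(\alpha^{-3}\log^3(1/\alpha))$. Finite-dimensional games can therefore have much rougher operators than one-player problems.

Several ingredients are borrowed. Building a game around a prescribed value, with controls that name the parameter, is an idea of Vigeral [19]. Hiding a solution in nested intervals follows Nemirovsky and Yudin [13]. Lemma 3.2 is a multiscale form of the $O(\log^3N)$ bound on the approximate rank of the greater-than matrix [1]. It sums over scales as in Assouad [3], with a correction term of the kind used by Lyons and Victoir [11]. Related curves in the Heisenberg group are constructed by Antonelli and Young [2].

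Section 2 defines the games and the methods. Section 3 realizes scalar equations as games. Section 4 proves the lower and upper bounds. Section 5 gives an example in which policy iteration is only linear, and the Appendix proves two geometric lemmas.

## 2. Mathematical Formulation.

We use the model of [14], leaving the terminal state out of the notation. At state $i\in\{1,\dots,n\}$ the minimizer chooses $u\in U(i)$ and the maximizer chooses $v\in V(i)$. The minimizer pays $c_i(u,v)$. The game moves to state $j$ with probability $p_{ij}(u,v)$ and terminates with the remaining probability.

Stationary policies $\mu,\nu$ determine a cost vector $c(\mu,\nu)$ and a substochastic matrix $P(\mu,\nu)$. For $x\in R^n$, put
$$T_{\mu\nu}x=c(\mu,\nu)+P(\mu,\nu)x,\qquad T_\mu x=\max_\nu T_{\mu\nu}x,\qquad \tilde T_\nu x=\min_\mu T_{\mu\nu}x,\qquad Tx=\min_\mu T_\mu x.$$
We call $\mu$ *greedy* at $x$ if $T_\mu x=Tx$, and we call $\nu$ greedy at $x$ if $\tilde T_\nu x=Tx$. We write $\|\cdot\|$ for the sup-norm and $\mathbf 1$ for the vector of ones. All games satisfy the two assumptions of [14].

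**Assumption SSP** *Some stationary policy of the minimizer is proper, that is, it terminates almost surely against every opposing policy. Under any pair of policies that fails to terminate almost surely, the expected $t$-stage cost from some state tends to $+\infty$.*

**Assumption R** *The control sets are compact metric spaces and the $p_{ij}$ are continuous. Each $c_i$ is lower semicontinuous in $u$ and upper semicontinuous in $v$. Both players have greedy policies at every $x$.*

By [14, Lemma 4.3 and Propositions 4.5–4.7], the equilibrium cost $x^*$ is the unique fixed point of $T$, we have $T^kx\to x^*$ for all $x$, and every pair that is greedy at $x^*$ terminates almost surely. The operator $T$ is monotone and nonexpansive. If $\mu$ is greedy at $x$ and $\nu$ is greedy at $y$, then
$$Ty-Tx\le T_{\mu\nu}y-T_{\mu\nu}x=P(\mu,\nu)(y-x).\tag{2.1}$$

A game has *dimension* $d\ge1$ if its control sets are convex Euclidean sets of affine dimension at most $d$, the $p_{ij}$ are bilinear, and the $c_i$ are convex in $u$ and concave in $v$. This is the subclass described in [14, Section 2].

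A game is *scalar* if $n=1$, the cost is continuous, and $p_{11}\le1/2$ for all controls. Scalar games satisfy Assumption SSP automatically.

A *method* is a measurable, possibly randomized, procedure with the following access to a game.

1. It may take a *minimax step* at any $x\in R^n$. This returns $Tx$ and a greedy pair at $x$, whose controls become *known*.
2. For policies $\mu,\nu$ made of known controls, it is given the entire operators $T_\mu$, $\tilde T_\nu$, and $T_{\mu\nu}$.
3. For such policies and any $y$, it may request a best reply, that is, a policy attaining the extremum in $T_\mu y$ or $\tilde T_\nu y$. The controls of the reply become known.

Each game comes with a known initial proper policy and a rule for breaking ties. Only minimax steps are counted. After $t$ of them, the method reports an estimate $\hat x_t$, and we put $e_t=\|\hat x_t-x^*\|$.

This covers value iteration, policy iteration for either player, the methods of [15] and [4], and any extrapolation of their cost vectors. It does not cover procedures that construct new controls themselves, for instance by mixing known ones. Assumption R provides no such operation, but the bilinear class does, and we make no claim about procedures that use it.

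## 3. Connection to Scalar Equations.

We now reduce the solution of $F(x)=x$ from local information to the solution of a scalar game. Let $F\in C^1[-1,1]$ with $0\le F'\le1/2$. A *slope kernel* for $F$ is a continuous function $p:[-1,1]^2\to[0,1/2]$ such that
$$(v-u)\,p(u,v)\ge F(v)-F(u)\qquad\text{for all }u,v.\tag{3.1}$$
If minimax steps are taken at $x_1,\dots,x_t$, we write
$$Z_t=\{-1,1\}\cup\big(\{x_1,\dots,x_t\}\cap[-1,1]\big).$$

LEMMA 3.1. *Let $p$ be a slope kernel for $F$.*

1. *There is a scalar game with $T=F$ on $[-1,1]$ in which all answers received before step $t+1$ are determined by the queries and the values of $F$ on $Z_t$ and of $p$ on $Z_t\times Z_t$.*
2. *Suppose that $p(u,v)=a(u)\cdot b(v)$ with $a,b:[-1,1]\to R^m$ continuous. Then the game can be given dimension $2m+5$, with answers determined by the queries and the values of $F,a,b$ on $Z_t$.*

*Proof.* Give each player the interval $[-1,1]$ and two isolated controls $\oplus,\ominus$. Put $\gamma_\oplus=1/2$ and $\gamma_\ominus=0$. We specify the cost and the continuation probability together, through the affine function
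$$T_{uv}x=\begin{cases}\dfrac{F(u)+F(v)}2+p(u,v)\Big(x-\dfrac{u+v}2\Big),&u,v\in[-1,1],\\[1ex] F(u)+\gamma_v(x-u),&u\in[-1,1],\ v\text{ isolated},\\ F(v)+\gamma_u(x-v),&u\text{ isolated},\ v\in[-1,1],\\ F(1)+(x-1)/2,&u\text{ isolated},\ v=\oplus,\\ F(-1),&u\text{ isolated},\ v=\ominus.\end{cases}$$

For $u,v\in[-1,1]$, inequality (3.1) gives $T_{uv}u\le F(u)$ and $T_{uv}v\ge F(v)$. All slopes lie in $[0,1/2]$, so
$$T_ux=F(u)+\tfrac12(x-u)^+,\qquad \tilde T_vx=F(v)-\tfrac12(v-x)^+,$$
and both extrema are attained at isolated controls. Against an isolated control, the payoff is monotone in the opponent's choice from $[-1,1]$. Thus best replies can always be selected from $\{-1,1,\oplus,\ominus\}$, and we select them in a fixed order.

The pair $(x,x)$ is greedy at $x\in[-1,1]$, with value $F(x)$. The pair $(1,\oplus)$ is greedy at $x>1$, and $(-1,\ominus)$ is greedy at $x<-1$. We return these pairs and take $u=1$ as the initial policy. Assumption R holds, and all known controls lie in $Z_t\cup\{\oplus,\ominus\}$. This proves statement 1.

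For statement 2, represent $u\in[-1,1]$ by
$$\big(1,\ u,\ F(u),\ a(u),\ u\,a(u),\ 0,\ 0\big)\in R^{2m+5},$$
and represent $\oplus,\ominus$ by the last two unit vectors. Do the same for $v$, with $b$ in place of $a$. The cost and the probabilities of continuation and termination are bilinear in these vectors. Replace the control sets by their convex hulls. A linear function has the same extrema on a set and on its convex hull, so the operators of the original controls are unchanged. The selected greedy pairs and best replies remain valid. **Q.E.D.**

The divided difference of $F$ is always a slope kernel, but in general it has infinite rank. To obtain finite rank, we use the slack in (3.1). The next lemma is proved in the Appendix.

LEMMA 3.2. *For $0<\alpha\le1/2$, there are continuous maps $a,b:R\to R^m$, with $m=O(\alpha^{-3}\log^3(1/\alpha))$, such that $K(s,s')=a(s)\cdot b(s')$ is antisymmetric and*
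$$K(s,s')\ge(s'-s)^\alpha\qquad\text{whenever }0\le s'-s\le1.$$

Since $K(0,0)=0$, we can fix $h_\alpha\in(0,1/2]$ such that $|K|\le1/8$ on $[-h_\alpha,h_\alpha]^2$.

LEMMA 3.3. *Let $F\in C^1[-1,1]$ satisfy $|F'-1/4|\le1/8$.*

1. *There is a scalar game with $T=F$ on $[-1,1]$ whose answers depend on $F$ only through the values of $F,F'$ on $Z_t$.*
2. *Suppose that $s:[-1,1]\to[-h_\alpha,h_\alpha]$ is continuous and nondecreasing, and that*
$$|F'(x)-F'(y)|\le|s(x)-s(y)|^\alpha\qquad\text{for all }x,y.\tag{3.2}$$
*Then there is a scalar game of dimension $O(\alpha^{-3}\log^3(1/\alpha))$ with $T=F$ on $[-1,1]$ whose answers depend on $F$ and $s$ only through the values of $F,F',s$ on $Z_t$.*

*Proof.* For statement 1, apply Lemma 3.1 with $p(u,v)=(F(v)-F(u))/(v-u)$ and $p(u,u)=F'(u)$.

For statement 2, take $p(u,v)=F'(u)+K(s(u),s(v))$, which lies in $[0,1/2]$. The divided difference equals $F'(y)$ for some $y$ between $u$ and $v$. By (3.2) and the monotonicity of $s$, it differs from $F'(u)$ by at most $|s(v)-s(u)|^\alpha$. Hence $p(u,v)$ is at least the divided difference when $u<v$, and at most the divided difference when $u>v$. This is (3.1), and Lemma 3.1 applies. **Q.E.D.**

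## 4. Main Results.

We prove the lower bounds in Sections 4.1 and 4.2 and the upper bounds in Section 4.3. Fix a $C^2$ function $\phi:R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $\Lambda=\max|\phi''|$, which also bounds $|\phi'|$.

### 4.1. The Case Where the Costs Are Fixed.

PROPOSITION 4.1. *Fix any method.*

1. *For every positive nonincreasing sequence $\delta_t\to0$, there is a scalar game on which, almost surely, $e_t\ge\delta_t^{\,t}$ for all large $t$.*
2. *For every $q\ge2$, there is a scalar game of dimension $O(q^3\log^3q)$ on which, almost surely, $e_t\ge t^{-t/q}$ for all large $t$.*

*In both cases, almost surely, $e_t>0$ for all $t$.*

*Proof.* For statement 2, set $\delta_t=t^{-1/q}$. Let $\eta\in(0,1/6]$ be small, and put
$$\theta_k=\min\{\eta,\ (2\delta_{\lceil k/6\rceil})^{1/6}\}.$$
Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. Starting from $r_0=1$ and $z_0=0$, define
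$$r_k=\theta_kr_{k-1},\qquad z_k=z_{k-1}+2\sigma_kr_k,\qquad I_k=[z_k-r_k,\ z_k+r_k].$$
The two possibilities for $I_k$ are disjoint and lie in the middle half of $I_{k-1}$. Let $z=\lim z_k$. With $\xi_k(x)=(x-z_{k-1})/r_{k-1}$, set
$$F(x)=\frac x4+\frac32\sum_{k\ge1}\sigma_kr_k\,\phi(\xi_k(x)).$$
Every $\phi(\xi_k(z))$ equals $1$, so $F(z)=z$.

The derivative of the $k$th term is bounded by $\frac32\Lambda\theta_k$ and vanishes outside $I_{k-1}\setminus I_k$. These sets are disjoint and $\theta_k\to0$, so the differentiated series converges uniformly. Thus $F\in C^1$, and $|F'-1/4|\le1/8$ for small $\eta$. For statement 1, we use the first game of Lemma 3.3.

For statement 2, put $\alpha=1/(12q)$. Let $S$ be the continuous odd function with slope $1$ where $1/2<|\xi|<1$ and slope $0$ elsewhere. Its range has length $1$, so
$$|\phi'(\xi)-\phi'(\xi')|\le\Lambda|S(\xi)-S(\xi')|\le\Lambda|S(\xi)-S(\xi')|^\alpha.$$
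Define
$$s(x)=\sum_{k\ge1}(3\Lambda\theta_k)^{1/\alpha}S(\xi_k(x)).$$
We have $\theta_k^{1/\alpha}=O(k^{-2})$ uniformly in $\eta$. Hence $s$ is continuous and nondecreasing, and $|s|\le h_\alpha$ for small $\eta$ by dominated convergence. At most two indices $k$ contribute to $F'(x)-F'(y)$. Since all terms of $s$ are nondecreasing, each such index contributes at most
$$\tfrac32\Lambda\theta_k\,|S(\xi_k(x))-S(\xi_k(y))|^\alpha\le\tfrac12|s(x)-s(y)|^\alpha.$$
So (3.2) holds, and we use the second game of Lemma 3.3. In either game $x^*=z$, and the choice of $\eta$ does not depend on the signs.

We next bound what the method learns. Let $\ell(x)$ be the least $k\ge0$ with $x\notin I_k$. For $x\in[-1,1]$, the values $F(x),F'(x),s(x)$ are determined by $\sigma_1,\dots,\sigma_{\ell(x)}$. Indeed, for $k>\ell(x)$ the $k$th terms of $F$ and $F'$ vanish at $x$, and $S(\xi_k(x))=\pm1/2$ according to the side of $I_{\ell(x)}$ on which $x$ lies. The values at $\pm1$ depend on no signs.

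Fix the method's random choices. List its points $x_1,\hat x_1,x_2,\hat x_2,\dots$ as $y_1,y_2,\dots$, and put $D_0=0$ and $D_j=\max_{i\le j}\ell(y_i)$. Inductively, $D_j$ is an almost surely finite stopping time for the signs, and $y_{j+1}$ is determined by $\sigma_1,\dots,\sigma_{D_j}$.

Condition on these signs. The event $D_{j+1}-D_j>r$ requires $y_{j+1}\in I_{D_j+r}$, which holds for at most one choice of the next $r$ signs. Its conditional probability is therefore at most $2^{-r}$, and the conditional mean of $(3/2)^{D_{j+1}-D_j}$ is at most
$$1+\tfrac12\sum_{r\ge0}(3/4)^r=3.$$
Markov's inequality now gives
$$\Pr(D_j>3j)\le3^j(2/3)^{3j}=(8/9)^j.$$

By the Borel–Cantelli lemma, almost surely $\hat x_t\notin I_{6t}$ for all large $t$. Since $z$ lies in the middle half of $I_{6t}$, for large $t$ we obtain
$$e_t\ge\tfrac12r_{6t}\ge\tfrac12\theta_{6t}^{\,6t}=\tfrac12(2\delta_t)^t\ge\delta_t^{\,t}.$$
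Also $e_t>0$ for all $t$, because every $D_j$ is finite. By Fubini's theorem, some fixed sequence of signs has these properties for almost all of the method's random choices. **Q.E.D.**

### 4.2. The Case Where the Costs Are Perturbed.

The operators just constructed are rough only at the solution, so a small change in the costs could remove the difficulty. We now give games for which it does not. For a scalar game $G$, let $G+b$ be the game with the constant $b$ added to every cost and with the same tie-breaking rule.

PROPOSITION 4.2. *Fix any method.*

1. *For every $\alpha\in(0,1/2]$, there is a scalar game $G$ of dimension $O(\alpha^{-3}\log^3(1/\alpha))$ such that, for almost every $b\in[-1/4,1/4]$, the errors on $G+b$ almost surely satisfy*
$$\limsup_{t\to\infty}\ (1+\alpha)^{-t}\log(1/e_t)<\infty.$$
*In particular, the order of convergence is at most $1+\alpha$.*
2. *There is a scalar game $G$ such that, for almost every $b\in[-1/4,1/4]$, the errors on $G+b$ almost surely satisfy $e_t\ge t^{-5t}$ for all large $t$.*

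*Proof.* For real $k\ge0$, put $\theta(k)=\eta2^{-\alpha k}$ in case 1 and $\theta(k)=\eta(k+1)^{-2}$ in case 2, where $\eta\in(0,1)$ is small. Let the $\sigma_{kl}$ be independent and uniform on $[-1,1]$, and define
$$F(x)=\frac x4+\sum_{k\ge0}\theta(k)2^{-k}\sum_{l\in\mathbb Z}\sigma_{kl}\,\phi(2^kx-l).$$

At each level $k$, at most two terms are nonzero at any point. The derivative of level $k$ is therefore bounded by $2\Lambda\theta(k)$ and has Lipschitz constant at most $2^{k+1}\Lambda\theta(k)$. For small $\eta$, we get $F\in C^1$ with $|F|\le1/2$ and $|F'-1/4|\le1/8$ on $[-1,1]$. In case 1 we also get
$$|F'(x)-F'(y)|\le4\Lambda\eta\sum_{k\ge0}2^{-\alpha k}\min\{1,2^k|x-y|\}\le C_\alpha\eta\,|x-y|^\alpha.$$
So (3.2) holds with $s(x)=h_\alpha x$ when $\eta$ is small. Let $G$ be the second game of Lemma 3.3 in case 1, and the first in case 2.

Fix $b\in[-1/4,1/4]$. The equilibrium cost of $G+b$ is the solution $z\in[-3/4,3/4]$ of $F(z)+b=z$. Since $x-F(x)$ is $1$-Lipschitz,
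$$|y-z|\ge|F(y)+b-y|\qquad\text{for }y\in[-1,1].\tag{4.1}$$

Fix the method's random choices. Call $\sigma_{kl}$ *exposed* at time $t$ if $|2^kx-l|<1$ for some $x\in Z_t$. The exposed coefficients determine all answers received so far. Each step exposes a family chosen on the basis of previously exposed coefficients. By induction, the unexposed coefficients remain conditionally independent and uniform.

Let $y$ be either $\hat x_t$ or $x_{t+1}$, and condition on the coefficients exposed at time $t$. This fixes $y$ and $\rho=\operatorname{dist}(y,Z_t)$. Suppose that $y\in[-1,1]$ and $\rho>0$, so that $\rho\le1$. Let $k$ be the least integer with $2^{1-k}\le\rho$, and let $l$ be an integer nearest to $2^ky$. Then $\phi(2^ky-l)=1$. Also $\sigma_{kl}$ is unexposed, because $|2^kx-l|\ge3/2$ for $x\in Z_t$.

Given all other coefficients, $F(y)+b-y$ is thus uniform on an interval of length $2\theta(k)2^{-k}$. By (4.1), $y\ne z$ almost surely, and
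$$|y-z|\ge\theta(k)2^{-k}(t+1)^{-2}\tag{4.2}$$
except with probability at most $(t+1)^{-2}$. Almost surely, only finitely many exceptions occur.

Put $g_t=\operatorname{dist}(z,Z_t)$. The preceding paragraph shows that almost surely $g_t>0$ for all $t$, so we may set $L_t=\log_2(1/g_t)\ge0$. If $|y-z|<g_t/2$, then $y\in[-1,1]$ and $\rho>g_t/2$. In that case $2^{-k}>\rho/4>g_t/8$, so $k<L_t+3$. By (4.2), for all large $t$,
$$\max\{L_{t+1},\ \log_2(1/e_t)\}\le L_t+3+\log_2\frac1{\theta(L_t+3)}+2\log_2(t+1).$$

In case 1, the right side is $(1+\alpha)L_t+O(\log t)$, which gives the bound $O((1+\alpha)^t)$.

In case 2, it is $L_t+2\log_2(L_t+4)+2\log_2(t+1)+O(1)$. This gives first $L_t=O(t^2)$, then $L_t=O(t\log t)$, and finally the bound $(4+o(1))\,t\log_2t$.

These conclusions hold almost surely for each $b$. By Fubini's theorem, one choice of the coefficients works for almost every $b$. **Q.E.D.**

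### 4.3. Upper Bounds for the General Game.

We return to arbitrary $n$, with improper policies allowed. Let $(\mu,\nu)$ be greedy at $x$. If $I-P(\mu,\nu)$ is invertible, the *Newton step* of [15] moves to the solution $x^+$ of $x^+=T_{\mu\nu}x^+$. Put
$$\Delta=T_{\mu\nu}x^*-x^*=Tx-x^*-P(\mu,\nu)(x-x^*),$$
so that $(I-P(\mu,\nu))(x^+-x^*)=\Delta$.

Let $(\mu',\nu')$ be greedy at another point $y$. Applying (2.1) in both directions, and using nonexpansiveness to replace $y$ and $Ty$ by $x^*$, we obtain
$$\begin{aligned}\Delta&\le[P(\mu',\nu)-P(\mu,\nu)](x-x^*)+2\|y-x^*\|\mathbf 1,\\ -\Delta&\le[P(\mu,\nu)-P(\mu,\nu')](x-x^*)+2\|y-x^*\|\mathbf 1.\end{aligned}\tag{4.3}$$
Comparisons of this kind go back to Mills [12].

LEMMA 4.3. *For each game there is a constant $H$ with the following properties.*

1. *If $(\mu,\nu)$ is greedy at a point close enough to $x^*$, then $\|(I-P(\mu,\nu))^{-1}\|\le H$.*
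2. *If $\|Tx-x\|$ is small enough, then $\|x-x^*\|\le2H\|Tx-x\|$.*
3. *As $x\to x^*$, we have $\|x^+-x^*\|=o(\|x-x^*\|)$, uniformly over greedy pairs.*

*Proof.* By the semicontinuity in Assumption R, a limit of policies greedy at points $x_k\to x^*$ is greedy at $x^*$. In particular, the policies greedy at $x^*$ form compact sets, which are products over the states.

All pairs from these sets terminate almost surely. Apply the one-player theory of [5] to the problem of maximizing the expected duration over these pairs, as in the proof of [14, Lemma 4.1]. After scaling, this gives $w>0$ with $P(\mu,\nu)w\le w-2\cdot\mathbf 1$ for all such pairs. By compactness and continuity,
$$P(\mu,\nu)w\le w-\mathbf 1\tag{4.4}$$
whenever $\mu$ and $\nu$ are greedy at points, possibly different, near $x^*$. Then $\sum_kP(\mu,\nu)^k\mathbf 1\le w$, which proves statement 1 with $H=\|w\|$.

For statement 2, let $r=\|Tx-x\|$. If $r=0$, then $x=x^*$. For small $r>0$, the point $y=x^*-2rw$ satisfies $Ty\ge y+2r\mathbf 1$ by (2.1) and (4.4). Suppose that $m=\max_i(y_i-x_i)$ is positive. Then
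$$y+2r\mathbf 1\le Ty\le Tx+m\mathbf 1\le x+(r+m)\mathbf 1,$$
which gives the contradiction $m\le m-r$. Hence $x\ge x^*-2rw$. Symmetrically, $x\le x^*+2rw$.

For statement 3, take any sequence $x_k\to x^*$ with greedy pairs. Pass to a subsequence along which the pairs converge to $(\mu',\nu')$, and use (4.3) with $y=x^*$. Both bracketed matrices tend to zero, so $\|\Delta\|=o(\|x_k-x^*\|)$ along the subsequence. Since the sequence was arbitrary, statement 1 completes the proof. **Q.E.D.**

The *safeguarded Newton method* runs in phases $j=0,1,\dots$. Phase $j$ begins with a minimax step at $T^j(0)$, which also supplies $T^{j+1}(0)$. It then takes Newton steps for as long as they are defined and each one at least halves the residual $\|Tx-x\|$. Each new point costs one minimax step, and the method always reports its latest point.

PROPOSITION 4.4. *For every game satisfying Assumptions SSP and R, and every tie-breaking rule, the safeguarded Newton method converges to $x^*$ with $e_{t+1}=o(e_t)$. If the game has dimension $d$, there is a constant $C$, depending on the game and the rule, such that*
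$$e_t\le(C/t)^{2t/(d+1)}\qquad\text{for all large }t.$$

*Proof.* Near $x^*$, Lemma 4.3 shows that a Newton step is defined, reduces the error, and satisfies
$$\|Tx^+-x^+\|\le2\|x^+-x^*\|=o(\|Tx-x\|).$$
Since $T^j(0)\to x^*$, some phase never ends. In that phase the residual tends to zero, so the iterates converge by statement 2 of Lemma 4.3. Statement 3 then gives $e_{t+1}=o(e_t)$.

Now suppose that the game has dimension $d$. If the method reaches $x^*$ in the last phase, it stays there. Otherwise, put $\rho_k=e_{k+1}/e_k$. Let $(\mu_k,\nu_k)$ and $\Delta_k$ be the greedy pair and the vector $\Delta$ at $x_k$. For large $k$,
$$\|\Delta_k\|\ge\frac{e_{k+1}}H,\qquad 2e_l\le\frac{e_{k+1}}{2H}\quad\text{for all }l\ge k+2.$$

Choose a state $i$ with $|[\Delta_k]_i|=\|\Delta_k\|$. If this component is positive, then (4.3) with $y=x_l$ gives, for every $l\ge k+2$,
$$\sum_j\big[p_{ij}(\mu_l(i),\nu_k(i))-p_{ij}(\mu_k(i),\nu_k(i))\big]\frac{[x_k-x^*]_j}{e_k}\ge\frac{\rho_k}{2H}.$$
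By bilinearity, the left side is a linear functional of $\mu_l(i)-\mu_k(i)$. By compactness, its norm is at most a constant $L$ independent of $k$. Therefore
$$\operatorname{dist}\big(\mu_k(i),\ \operatorname{conv}\{\mu_l(i):l\ge k+2\}\big)\ge\frac{\rho_k}{2HL}.$$
If the component is negative, the second line of (4.3) gives the same conclusion for the controls $\nu_k(i)$.

Divide the large indices $k$ into $4n$ classes according to the state $i$, the sign of the component, and the parity of $k$. Applying Lemma A.1 to each class gives $\sum_k\rho_k^{(d+1)/2}<\infty$.

For large $t$, the error $e_t$ is thus a product of $t$ factors whose $(d+1)/2$-th powers have sum at most a constant $C$. Here we use one initial error, the subsequent ratios, and a fixed number of factors equal to $1$. The inequality of arithmetic and geometric means gives $e_t^{(d+1)/2}\le(C/t)^t$. **Q.E.D.**

For general compact control sets, Propositions 4.1 and 4.4 match: one can guarantee $e_t^{1/t}\to0$, but no rate for this limit.

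In dimension $d$, Proposition 4.4 reaches accuracy $\epsilon$ within
$$\Big(\frac{d+1}2+o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$
minimax steps. For large $d$, Proposition 4.1 shows that no method can reduce the leading constant below a fixed multiple of $d^{1/3}/\log d$. With one state and one player, the constant is at most $1$. We leave open which power of $d$ between $1/3$ and $1$ is correct.

## 5. An Example of Slow Policy Iteration.

Policy iteration cannot replace the Newton step in Proposition 4.4. Its linear behavior is familiar from generalized fractional programming [7], and the following example shows it within the model of [14].

There is one nonterminal state, and each player mixes over two actions. Fix $m\ge1$ and put $B=m(m+1)$. If both choose action 1, the minimizer pays $1$ and play continues. If both choose action 2, the minimizer pays $B$ and play ends. Otherwise play ends at no cost. Action 2 is proper for the minimizer, and prolonging the game has infinite cost. So Assumption SSP holds, and the game has dimension $1$.

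For $x\ge0$,
$$Tx=\frac{B(1+x)}{1+x+B},$$
and $x^*=m$. The unique greedy policy $\mu$ at $x$ plays action 1 with probability $u=B/(1+x+B)$, and
$$T_\mu y=\max\{u(1+y),\ Tx\}.$$
If $x\ge m$, then $Tx\le x$, so $u(1+Tx)\le u(1+x)=Tx$. The cost of $\mu$ is therefore exactly $Tx$.

Policy iteration started from action 2 thus produces the value iterates $T^k(B)$. Its error ratios tend to $T'(m)=m^2/(m+1)^2$, which can be arbitrarily close to $1$.

## Appendix A. Proofs of Lemmas.

*Proof of Lemma 3.2.* For an even integer $N\ge4$, put
$$H_N=\sum_{k=1}^N\frac1k,\qquad\beta=\frac1{8H_N},\qquad\tau=N^{-\alpha/2}.$$
Choose $N$ so that $\tau\le\beta/20$. This is possible with $\log N=O(\alpha^{-1}\log(1/\alpha))$.

We first treat a single scale. We claim that
$$g(y)=\sum_{k=1}^N\frac{\sin ky}k\ge\frac14\qquad\text{for }1/N\le y\le1.$$
For $y\le\pi/N$, all terms are nonnegative, and the first $N/2$ are each at least $2y/\pi$. Hence $g(y)\ge1/\pi$. For $y\ge\pi/N$, the infinite series has sum $(\pi-y)/2>1$. By summation by parts, its tail has absolute value at most $1/(N\sin(y/2))\le1/(0.47\pi)<0.7$. This proves the claim.

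Draw $k_1,\dots,k_M$ independently from $\{1,\dots,N\}$, with $\Pr(k_j=k)=1/(kH_N)$. Put
$$\psi(y)=\frac1M\sum_{j=1}^M\sin k_jy.$$
This function is $N$-Lipschitz, and its mean is at least $2\beta$ at each point of $[1/N,1]$. At each such point, Hoeffding's inequality gives $\Pr(\psi(y)<3\beta/2)\le\exp(-M\beta^2/8)$.

Take a union bound over a grid of mesh $\beta/(2N)$. For some $M=O(\log^3N)$, we can then fix the $k_j$ so that $\psi\ge\beta$ on $[1/N,1]$. Since $\psi$ is concave on $[0,1/N]$ and $\psi(0)=0$,
$$\psi(y)\ge\beta\min\{1,Ny\}\qquad\text{for }0\le y\le1.\tag{A.1}$$

We now combine the scales. On $\mathbb C^M$, let $\omega(f,f')=\operatorname{Im}\sum_j\bar f_jf'_j$. This form is real-bilinear and antisymmetric, and $|\omega(f,f')|\le|f||f'|$ in the Euclidean norm. The unit vectors $E(s)=M^{-1/2}(e^{\mathrm ik_js})_{j\le M}$ satisfy
$$\omega(E(s),E(s'))=\psi(s'-s),\qquad|E(s)-E(s')|\le2\min\{1,N|s'-s|\}.$$
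Define
$$W_l(s)=\tau^lE(N^ls),\qquad W=\sum_{l\ge0}W_l,\qquad\zeta(s)=\sum_{0\le l<l'}\omega(W_l(s),W_{l'}(s)),$$
$$K_0(s,s')=\omega(W(s),W(s'))+\zeta(s)-\zeta(s').$$
The series converge absolutely and uniformly. So $K_0$ is antisymmetric and is a sum of $2M+2$ products of a continuous function of $s$ with a continuous function of $s'$.

Let $h=s'-s\in(0,1]$. Expanding, and using the antisymmetry of $\omega$, we obtain
$$K_0(s,s')=\sum_{l\ge0}\Big[\tau^{2l}\psi(N^lh)+\omega\Big(W_l(s)-W_l(s'),\ \sum_{l'>l}\big(W_{l'}(s)+W_{l'}(s')\big)\Big)\Big].$$
The inner sum has norm at most $4\tau^{l+1}$. The second term of the $l$th bracket therefore has absolute value at most $8\tau^{2l+1}\min\{1,N^{l+1}h\}$.

Choose $l_0\ge0$ with $1/N<N^{l_0}h\le1$. By (A.1), the brackets with $l<l_0$ are nonnegative, and the bracket with $l=l_0$ is at least $(\beta-8\tau)\tau^{2l_0}$. Each later bracket is at least $-2\tau^{2l}$, so their sum is at least $-\tau^{2l_0+1}$. Thus
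$$K_0(s,s')\ge(\beta-9\tau)\,N^{-\alpha l_0}\ge\frac\beta2\,h^\alpha.$$
The kernel $K=2K_0/\beta$ has the required properties. **Q.E.D.**

The last lemma uses Dudley's device [8] of enlarging a convex set by a unit ball.

LEMMA A.1. *Let $a_1,a_2,\dots$ be a bounded sequence in $R^d$, finite or infinite. For each index other than a last one, let $h_k$ be the Euclidean distance from $a_k$ to $\operatorname{conv}\{a_l:l>k\}$. Then $\sum_kh_k^{(d+1)/2}<\infty$.*

*Proof.* Rescale so that the sequence has diameter at most $1$. Let $A_k$ be the set of points at distance at most $1$ from $\operatorname{conv}\{a_l:l\ge k\}$. These sets are bounded and decreasing.

If $h_k>0$, there is a unit vector $\xi$ with $\xi\cdot a_l\le\xi\cdot a_k-h_k$ for all $l>k$. The cap
$$\{a_k+y:\ |y|\le1,\ \xi\cdot y>1-h_k\}$$
then lies in $A_k\setminus A_{k+1}$. It contains the interior of a cone of height $h_k$ and base radius $\sqrt{h_k}$, so its volume is at least $c_dh_k^{(d+1)/2}$ for a constant $c_d>0$. The caps are disjoint subsets of $A_1$, which has finite volume. **Q.E.D.**
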